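\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R_{\geq 0}}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}

\title{A short proof of the unified stability criterion for perturbed LTV
systems with unstable instantaneous dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns linear time-varying systems whose system matrix is bounded
but may jump and may fail to be Hurwitz, under a perturbation bounded by an
affine function of the norm of the state. Liu proved an exponential
input-to-state estimate for such systems, provided that a weighted sum of the
accumulated instability, the accumulated perturbation gain and the total
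variation of a shifted system matrix grows, on average, below an explicit rate.
We derive this theorem, with the same weights and the same threshold, from one
application of Gronwall's inequality on time windows of a suitable fixed length.
The proof has no Lyapunov function and no separate treatment of jumps, and it
replaces piece-wise absolute continuity of the system matrix by measurability.
Leaving the window length free gives a less conservative criterion, which we
illustrate on a numerical example.
\end{abstract}

\section{Introduction}

The eigenvalues of the system matrix do not determine the stability of a linear
time-varying (LTV) system, but they become informative when the matrix varies
slowly. There are two classical ways to show this. The first, used in
\cite{Desoer1969}, solves a Lyapunov equation at each instant and differentiates
the solution in time. The second freezes the matrix on successive intervals and
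controls the error by Gronwall's inequality; see \cite{Coppel1978}, where the
matrix is Lipschitz in time. Further conditions and estimates for slowly varying
systems are given in \cite{Ilchmann1987,Hill2011}, and the work \cite{Solo1994}
admits eigenvalues which lie in the left half-plane only on average.

For switched systems, slowness is expressed by an average dwell-time
\cite{Hespanha1999}. The work \cite{Gao2018} covered slow variation and slow
switching of Hurwitz matrices by a single bound on the total variation.
Liu \cite[Theorem~11]{Liu2022} then extended this criterion to non-Hurwitz
matrices and to nonlinear, possibly persistent, perturbations.

Liu's proof, which is the only proof of that theorem known to us, takes the
Lyapunov route. It establishes an integral formula for the total variation,
proves that the solution of a time-dependent Lyapunov equation is piece-wise
absolutely continuous, and bounds the derivative and the jumps of that solution.
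It then builds an auxiliary timer, proves its regularity, and estimates a
timer-weighted Lyapunov function between jumps and at jumps.

In this note we show that the freezing route makes all of these steps
unnecessary. The error made by freezing a matrix on a window is at most its
total variation there, whether or not it jumps, and total variation adds up over
windows. The apparent obstacle is that each window costs an overshoot factor,
while the theorem has a specific threshold which comes from the Lyapunov
equation. Our observation is that if the window length equals the constant $c_2$
of that theorem, then this threshold is met, because $s-\ln s\geq 1$ for $s>0$.
The tools themselves are not new. The shift of the system matrix is taken from
\cite{Liu2022}, freezing is used as in \cite{Coppel1978}, and rewriting a
nonlinear perturbation as a linear one along a given solution is the linear
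inclusion principle of \cite{Bylov1966}.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:A} lists the
assumptions and constants. The theorem is stated, discussed and proved in
Section~\ref{sec:thm}. Section~\ref{sec:example} revisits the example of
\cite{Liu2022} and Section~\ref{sec:conclusion} concludes. The appendix, on
which the main proof does not depend, treats a variant mentioned in
\cite[Remark~12]{Liu2022}.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\Vert\cdot\Vert$ for the induced
matrix norm, and $\alpha(B)$ for the largest real part of an eigenvalue of $B$,
which is a continuous function of $B$. The \emph{total variation} of a matrix
trajectory $B(t)$ over $[a,b]$ is
\[
\int_a^b\Vert dB\Vert:=\sup_{a=s_0<\dots<s_m=b}\ \sum_{i=1}^m
\Vert B(s_i)-B(s_{i-1})\Vert .
\]
Directly from this definition, it is additive over adjacent intervals and it
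bounds $\Vert B(s)-B(a)\Vert$ for every $s\in[a,b]$.

The system under study is
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t)+g(t,x(t)),\qquad x(t_0)=x_0\in\R^n,\quad t_0\geq0 .
\end{equation}
A \emph{solution} is a locally absolutely continuous function which satisfies
\eqref{sys} almost everywhere.

Two textbook facts are used (see, e.g., \cite{Hale1980}). First, a locally
integrable matrix trajectory $B(t)$ has a transition matrix $\Phi$, with
$\Phi(t,r)=\Phi(t,s)\Phi(s,r)$, and for locally integrable $f$ the solutions of
$\dot y=By+f$ obey the variation of constants formula
$y(t)=\Phi(t,a)y(a)+\int_a^t\Phi(t,s)f(s)ds$. Second, Gronwall's inequality: if
$u$ is continuous, $h\geq0$ is integrable and $u(t)\leq c+\int_a^th(s)u(s)ds$ on
$[a,b]$, then $u(b)\leq c\exp\int_a^bh(s)ds$.

\section{On the system matrix and the perturbation}\label{sec:A}

\subsection{Regularity assumptions}

\begin{assum}\label{ass:A}
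The map $A:\Rp\to\R^{n\times n}$ is measurable, and $\Vert A(t)\Vert\leq L$ for
some $L>0$ and all $t\geq0$.
\end{assum}

\begin{assum}\label{ass:g}
For some continuous $\gamma,\delta:\Rp\to\Rp$ we have
$|g(t,x)|\leq\gamma(t)|x|+\delta(t)$ for all $t\geq 0$ and $x\in\R^n$.
\end{assum}

Both are implied by the hypotheses of \cite{Liu2022}. That work also imposes
conditions on $g$ for the local existence of solutions. We do not need them,
since our estimates hold for every solution wherever it is defined. In
particular, the estimates exclude escape to infinity in finite time.

\subsection{The shifted matrix and the constants of the criterion}

Fix $\kappa>\beta>0$ and, following \cite{Liu2022}, put
\begin{equation}\label{shift}
\varphi(t):=\max\{\alpha(A(t))+\kappa,\,0\},\qquad
\tilde A(t):=A(t)-\varphi(t)I .
\end{equation}
Let $c$ be any constant such that
\begin{equation}\label{frozen}
\Vert e^{s\tilde A(t)}\Vert\leq ce^{-\beta s}\qquad\forall s,t\geq0 .
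\end{equation}
It is standard that such a constant exists and can be chosen to depend only on
$n,L,\kappa,\beta$. Indeed, $\tilde A(t)$ lies in the compact set $\mathcal K$
of matrices $B$ with $\Vert B\Vert\leq 2L+\kappa$ and $\alpha(B)\leq-\kappa$.
Their eigenvalues lie strictly inside the boundary $\Gamma$ of
$\{z\in\mathbb C:|z|\leq 2L+\kappa+1,\ \re z\leq-\beta\}$. Hence $(zI-B)^{-1}$
is bounded on $\Gamma\times\mathcal K$, and Cauchy's formula
$e^{sB}=\frac1{2\pi i}\oint_\Gamma e^{sz}(zI-B)^{-1}dz$ gives \eqref{frozen}.

The constants of \cite[Equation~(15)]{Liu2022} are
\begin{equation}\label{c1c2}
c_1:=\frac1{2(2L+\kappa)},\qquad c_2:=\frac{c^2}{2\beta}.
\end{equation}
Taking $s=0$ in \eqref{frozen} and noting that $c_1\leq\frac1{2\beta}$, we get
\begin{equation}\label{ratio}
1\leq c\leq c^2\leq c_2/c_1 .
\end{equation}

\section{Stability under slow variation}\label{sec:thm}

The following statement contains \cite[Theorem~11]{Liu2022}.

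\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:A} and~\ref{ass:g} hold, and let
$\varphi,\tilde A,c,c_1,c_2$ be as in \eqref{shift}--\eqref{c1c2}. Suppose that
for some $\lambda<\frac{c_1}{2c_2}$ and $\varrho>0$,
\begin{equation}\label{cond}
c_1\int_a^b\varphi(s)ds+c_2\int_a^b\gamma(s)ds
+c_2^2\int_a^b\Vert d\tilde A\Vert\leq\lambda(b-a)+\varrho
\qquad\forall\, b>a\geq0 .
\end{equation}
Then every solution of \eqref{sys} satisfies, for $t\geq t_0$,
\begin{equation}\label{ISS}
|x(t)|\leq k_1e^{-k_2(t-t_0)}|x_0|+k_3\max_{s\in[t_0,t]}\delta(s),
\end{equation}
where $k_1:=ce^{\varrho/c_1}$, $k_2:=\frac1{2c_2}-\frac\lambda{c_1}>0$ and
$k_3:=k_1/k_2$.
\end{thm}

\subsection{Discussion of Theorem~\ref{thm:main}}

Condition \eqref{cond}, the range of $\lambda$ and the form of \eqref{ISS} are
exactly those of \cite{Liu2022}. Two differences are worth noting.
\begin{itemize}
\item In \cite{Liu2022}, both $A(t)$ and $\alpha(A(t))$ are piece-wise
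absolutely continuous, with finitely many jumps on bounded intervals. Here the
jumps may accumulate and the variation may have a singular continuous part.
\item The proof in \cite{Liu2022} gives the overshoot
$\sqrt{c_2/c_1}\,e^{\varrho/c_1}$, which is at least $k_1$ by \eqref{ratio}, and
decay rates strictly below $k_2$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

\emph{Step 1: passing to a linear equation.} Fix a solution $x$; all times below
belong to its interval of definition. By Assumption~\ref{ass:g} we can write
$g(t,x(t))=(\gamma(t)|x(t)|+\delta(t))w(t)$ with $w$ measurable and $|w|\leq1$.
Put $G:=\gamma\,wx^\top/|x|$, with $G:=0$ where $x=0$. Then
\begin{equation}\label{linear}
\dot x=(A+G)x+\delta w,\qquad \Vert G\Vert\leq\gamma .
\end{equation}
Let $\Phi$ and $\Psi$ be the transition matrices of $A+G$ and $\tilde A+G$.
These two trajectories differ by the scalar matrix $\varphi I$, so
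$\Phi(b,a)=\exp\big(\int_a^b\varphi\big)\Psi(b,a)$.

\medskip\noindent
\emph{Step 2: freezing.} Let $T>0$ and $a<b\leq a+T$. On $[a,b]$ write
$\tilde A(s)+G(s)=\tilde A(a)+E(s)$, so that
\begin{equation}\label{error}
\int_a^b\Vert E(s)\Vert ds\leq\int_a^b\gamma+T\int_a^b\Vert d\tilde A\Vert .
\end{equation}
Variation of constants gives
\[
\Psi(t,a)=e^{(t-a)\tilde A(a)}+\int_a^te^{(t-s)\tilde A(a)}E(s)\Psi(s,a)ds .
\]
By \eqref{frozen}, the function $u(t):=e^{\beta(t-a)}\Vert\Psi(t,a)\Vert$
therefore satisfies $u(t)\leq c+\int_a^tc\Vert E(s)\Vert u(s)ds$. Gronwall's
inequality and \eqref{error} yield
\[
\Vert\Psi(b,a)\Vert\leq c\exp\Big(-\beta(b-a)+c\int_a^b\gamma
+cT\int_a^b\Vert d\tilde A\Vert\Big).
\]
Now cut an arbitrary interval $[a,b]$ into $N\leq1+(b-a)/T$ windows of length at
most $T$, and multiply the $N$ estimates. The exponents add, and
$c^N\leq ce^{(b-a)(\ln c)/T}$. Hence, for all $a<b$,
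\begin{equation}\label{key}
\Vert\Phi(b,a)\Vert\leq c\exp\Big(-\Big(\beta-\frac{\ln c}T\Big)(b-a)
+\int_a^b\varphi+c\int_a^b\gamma+cT\int_a^b\Vert d\tilde A\Vert\Big).
\end{equation}

\medskip\noindent
\emph{Step 3: choosing the window.} Take $T=c_2$. Since $\beta=c^2/(2c_2)$,
\[
\beta-\frac{\ln c}T=\frac{c^2-\ln (c^2)}{2c_2}\geq\frac1{2c_2}.
\]
Since $c\leq c_2/c_1$, the last three terms in the exponent of \eqref{key} add
up to at most $1/c_1$ times the left-hand side of \eqref{cond}. Thus
$\Vert\Phi(b,a)\Vert\leq k_1e^{-k_2(b-a)}$. Variation of constants in
\eqref{linear} now gives
\[
|x(t)|\leq k_1e^{-k_2(t-t_0)}|x_0|+k_1\int_{t_0}^te^{-k_2(t-s)}\delta(s)ds,
\]
which implies \eqref{ISS}. \qed

\medskip
The choice $T=c_2$ serves only to match \eqref{cond}. Keeping $T$ free gives the
following criterion.

\begin{cor}\label{cor:T}
Let Assumptions~\ref{ass:A} and~\ref{ass:g} hold, let $\varphi,\tilde A$ be given
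by \eqref{shift}, and let \eqref{frozen} hold with some $c,\beta>0$ (we do not
require $\beta<\kappa$ here). Suppose that for some $T>0$, $\rho\geq0$ and
$\mu<\beta-(\ln c)/T$,
\begin{equation}\label{condT}
\int_a^b\varphi+c\int_a^b\gamma+cT\int_a^b\Vert d\tilde A\Vert
\leq\mu(b-a)+\rho\qquad\forall\, b>a\geq0 .
\end{equation}
Then \eqref{ISS} holds with $k_1=ce^\rho$, $k_2=\beta-(\ln c)/T-\mu$ and
$k_3=k_1/k_2$.
\end{cor}

\begin{proof}
Steps 1 and 2 did not use $\beta<\kappa$. Insert \eqref{condT} into \eqref{key}
and apply variation of constants to \eqref{linear}.
\end{proof}

For instance, suppose that $\varphi\equiv\gamma\equiv0$ and $c>1$. Condition
\eqref{cond} admits an average variation per unit time below
$2\beta^3/((2L+\kappa)c^6)$. With $T=2(\ln c)/\beta$, condition \eqref{condT}
raises this bound to $\beta^2/(4c\ln c)$.

\section{A numerical example}\label{sec:example}

Let $A$ be $2\pi$-periodic, with
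\[
A(t)=\big(1.1\cos\tfrac t2-1\big)I+\begin{pmatrix}0&1\\-1&0\end{pmatrix}
\quad\text{on }[0,2\pi),\qquad
g(t,x)=\theta\begin{pmatrix}\sin t&\cos t\\\cos t&\sin t\end{pmatrix}x ,
\]
where $\theta\geq0$. The case $\theta=0.1$ is the example of
\cite[Section~5]{Liu2022}. Take $\kappa=1$,
$\gamma(t)=\theta(|\sin t|+|\cos t|)$ and $\delta\equiv0$. Over one period,
\[
\int_0^{2\pi}\varphi=2.2,\qquad\int_0^{2\pi}\gamma=8\theta,\qquad
\int_0^{2\pi}\Vert d\tilde A\Vert=2.2 .
\]
Each $\tilde A(t)$ is a skew-symmetric matrix plus $\sigma I$ with
$\sigma\leq-1$, so \eqref{frozen} holds with $c=\beta=1$. By periodicity,
\eqref{condT} holds with $\rho=2.2+8\theta+2.2T$ and $\mu=\rho/(2\pi)$. Taking
$T$ small, we conclude from Corollary~\ref{cor:T} that the system is uniformly
globally exponentially stable whenever $\theta<(2\pi-2.2)/8\approx0.510$. In
comparison, \eqref{cond} with the values $c_1=1/4.2$ and $c_2=1/2$ used in
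\cite{Liu2022} (see the appendix) requires $4.51+16.8\,\theta<2\pi$, which limits
$\theta$ to about $0.106$. This example is especially favorable to freezing,
because windows cost nothing when $c=1$.

\section{Discussion and conclusion}\label{sec:conclusion}

The criterion of \cite{Liu2022} is a consequence of the single estimate
\eqref{key}, evaluated at $T=c_2$. The system matrix is never differentiated,
which is why continuous variation and jumps need not be told apart. Like the
original criterion, Corollary~\ref{cor:T} is only sufficient. It charges for all
variation of $\tilde A$, and so it is not suited to systems which are stabilized
by fast switching.

\appendix
\section{Constants taken from the Lyapunov equation}

In \cite[Remark~12]{Liu2022} and in the example of that work, the constants
\eqref{c1c2} are replaced by direct bounds on the solution $P(t)$ of
\begin{equation}\label{lyap}
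\tilde A(t)^\top P(t)+P(t)\tilde A(t)=-I .
\end{equation}
This variant also follows by freezing, with no hypothesis on $\dot P$, if each
window is given its own norm.

\begin{prop}
Let $A$ be locally integrable, let Assumption~\ref{ass:g} hold, and let
$\varphi,\tilde A$ be given by \eqref{shift}. Let $c_1,c_2>0$ be any constants
with $c_1I\leq P(t)\leq c_2I$ for all $t\geq0$, and put $K:=\sqrt{c_2/c_1}$. If
\eqref{cond} holds for some $\lambda<\frac{c_1}{2c_2}$ and $\varrho>0$, then
\eqref{ISS} holds with $k_1=Ke^{\varrho/c_1}$,
$k_2=\frac1{2c_2}-\frac\lambda{c_1}$ and $k_3=k_1/k_2$.
\end{prop}

\begin{proof}
Keep Step 1 of Section~\ref{subsec:proof}, and put $|z|_t^2:=z^\top P(t)z$. Let
$a<b\leq a+T$ and $\Delta:=\tilde A(b)-\tilde A(a)$. By \eqref{lyap},
$\tilde A(a)^\top P(b)+P(b)\tilde A(a)=-Q$, where
$Q:=I+\Delta^\top P(b)+P(b)\Delta\leq(1+2c_2\Vert\Delta\Vert)I$. As
$\tilde A(a)$ is Hurwitz,
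\[
P(b)=\int_0^\infty e^{s\tilde A(a)^\top}Qe^{s\tilde A(a)}ds
\leq(1+2c_2\Vert\Delta\Vert)P(a).
\]
Hence $|z|_b\leq e^{c_2\Vert\Delta\Vert}|z|_a$, which is a version of
\cite[Proposition~1]{Gao2018}. Next, with $E$ as in Step 2, each solution of
$\dot y=(\tilde A+G)y$ satisfies, almost everywhere on $[a,b]$,
\[
\frac d{dt}|y|_a^2\leq-|y|^2+2|y|_a|Ey|_a
\leq\Big(-\frac1{c_2}+2K\Vert E\Vert\Big)|y|_a^2 .
\]
These two bounds and \eqref{error} give
\[
|y(b)|_b\leq\exp\Big(-\frac{b-a}{2c_2}+K\int_a^b\gamma
+(c_2+KT)\int_a^b\Vert d\tilde A\Vert\Big)|y(a)|_a .
\]
Multiplying over windows extends this inequality to all $a<b$, after which we
may let $T\to0$. Since $K\leq c_2/c_1$ and $c_2\leq c_2^2/c_1$, condition
\eqref{cond} yields $\Vert\Phi(b,a)\Vert\leq Ke^{\varrho/c_1}e^{-k_2(b-a)}$.
Variation of constants in \eqref{linear} completes the proof.
\end{proof}

\end{document}
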